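\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\gh}{\widehat g}
\newcommand{\sg}{\widetilde\nabla}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{A Single Energy Inequality for Communication-Efficient Byzantine-Resilient Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence of projected penalty-gradient tracking, a federated learning method that compresses its uploads and tolerates Byzantine workers.
Dong recently bounded its expected objective gap after $K$ slots by an optimization error, a compressor-independent floor, and a compression error of order $\ln K/K^2$.
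That proof passes through a one-step recursion, moment bounds on the iterates and the gradients, a drift bound, and an induction with a burn-in phase.
We give a shorter proof from one energy inequality that is summed twice.
The sum with quadratic weights bounds the objective gap.
The sum with unit weights bounds the total movement of the models, which a triangle inequality turns into the compression error.
The theorem is recovered in full, with the same assumptions and stepsizes and with no larger constants.
The argument also removes a squared condition number from the compression error, and removes the logarithm when no worker is Byzantine.
\end{abstract}

\section{Introduction}
In penalty-based federated learning (FL), every worker keeps its own model and is tied to the server by a penalty with a bounded gradient~\cite{li2019rsa,dong2020frpg}.
Projected penalty-gradient tracking~\cite{dong2026} adds compression to this scheme.
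The server rebuilds each penalty gradient from compressed increments and projects the result onto a ball, which limits what a Byzantine worker can do.
The main result on this method is the finite-time bound in~\cite[Theorem~1]{dong2026}, and the purpose of this work is to prove it more simply.

The difficulty is a feedback loop: the tracking error perturbs the models, and the movement of the models creates the tracking error.
In~\cite[Lemmas~2--5]{dong2026}, the loop is resolved slot by slot.
A one-step recursion yields uniform second moments of the iterates, and these yield second moments of the gradients.
Both are used to bound the drift of the penalty gradients.
An induction then bounds the tracking error, with a separate argument for the first $\lceil8/\gamma\rceil$ slots, where $\gamma$ is the contraction factor of the compressor.

The theorem, however, involves only a weighted \emph{sum} of the tracking errors.
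It therefore suffices to bound $\sum_kk\,\E\|w_k-w_{k-1}\|^2$, where $w_k$ stacks the models.
Our observation is that the one-step calculation already contains this bound.
When carried out as an identity, it leaves three negative squares, which together dominate a multiple of $k\|w_k-w_{k-1}\|^2$.
Keeping them makes the slot-by-slot estimates unnecessary.

\subsection{Related Works}
\paragraph{Penalty-based methods}
Robust stochastic aggregation~\cite{li2019rsa} uses a norm penalty against Byzantine workers.
The fault-resilient proximal gradient (FRPG) algorithm~\cite{dong2020frpg} accelerates this approach along the lines of Hu, Kwok, and Pan~\cite{hu2009}.
The closest work is~\cite{dong2026}, which extends the analysis of FRPG and contains the only earlier proof of the theorem that we know of.
The algorithm and the form of the bound are due to that paper.
We also keep its weights on the distances to the optimum and its treatment of the Byzantine bias by Young's inequality.

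\paragraph{Energy methods}
Lyapunov functions are a standard tool for accelerated methods~\cite{wilson2016}, and the auxiliary point in our calculation is the convex-combination update found, e.g., in Tseng~\cite{tseng2008}.
For deterministic accelerated forward--backward methods, the finiteness of $\sum_kk\|x_k-x_{k-1}\|^2$ is a key step in Chambolle and Dossal~\cite{chambolle2015} and in Attouch and Peypouquet~\cite[Fact~4]{attouch2016}.
The latter obtain it from a second energy recursion, whereas strong convexity lets us read the analogous estimate off the first one.

\paragraph{Error feedback}
The state update is a projected form of EF21~\cite{richtarik2021}.
The idea of paying for the compression error with a negative squared increment from a descent inequality is also used in the analysis of EF21.
Here we find such a term for the accelerated FRPG recursions under biased errors, and we accommodate weights that grow with the slot.

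\subsection{Our Contributions}
No result of the above works is assumed in our proofs.
We contribute the following.
\begin{itemize}
\item We prove an energy inequality that retains the movement of the models.
One identity covers the server and the workers alike.
\item We deduce~\cite[Theorem~1]{dong2026} without a stability lemma, gradient moment bounds, a per-slot drift bound, or a burn-in phase.
The resulting tracking constants are free of the squared condition numbers that appear in~\cite{dong2026}.
\item We show that the compression error is ${\cal O}(1/K^2)$ when all workers are honest.
\end{itemize}

\textbf{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the setting and the algorithm.
Section~\ref{sec:convergence} states two lemmas and the main results, and Section~\ref{sec:conclusion} concludes.
The appendices contain the proofs.

\section{Problem Description and Preliminaries}\label{sec:problem}
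\subsection{Penalty-Based Federated Learning}
A server, indexed by $0$, communicates with $Q=N+B$ workers.
Workers $1,\ldots,N$ are honest and the other $B$ are Byzantine.
Given a regularizer $f_0$, local losses $f_n$, penalties $p_n$, and a weight $\lambda>0$, the objective is
\begin{equation}\label{eq:F}
F(w):=\sum_{n=0}^Nf_n(w_n)+P(w),\qquad
P(w):=\lambda\sum_{n=1}^Np_n(w_0-w_n)
\end{equation}
where $w=(w_0,\ldots,w_N)$ has blocks in $\R^d$.

\begin{assumption}[Losses]\label{as:loss}
Each of $f_0,\ldots,f_N$ is strongly convex with modulus $\delta_n>0$, and $\nabla f_n$ is $L_n$-Lipschitz.
In particular, $L_n\ge\delta_n$.
\end{assumption}
\begin{assumption}[Penalties]\label{as:penalty}
Each $p_n$ is convex, and $\nabla p_n$ is $L_p$-Lipschitz with $\|\nabla p_n\|^2\le G$ everywhere.
\end{assumption}

We write $u^\ast=(u_0^\ast,\ldots,u_N^\ast)$ for the minimizer of $F$, and set $r:=\lambda\sqrt G$ and $\|w\|_\delta^2:=\sum_{n=0}^N\delta_n\|w_n\|^2$.

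\subsection{Threat Model}
A Byzantine upload is any vector in $\R^d$.
It may depend on everything that has happened so far, including the current samples of the honest workers.
The server follows the protocol, and honest messages arrive intact.
No relation between $B$ and $N$ is imposed.

\section{Projected Penalty-Gradient Tracking}\label{sec:algorithm}
\subsection{Projected Tracking Framework}
The algorithm of~\cite{dong2026} starts from deterministic vectors $w_{n,0},v_{n,0}$ and the states $\gh_{n,0}=0$.
Its stepsizes are
\begin{equation}\label{eq:steps}
\beta_k=\frac2{k+2},\qquad
\alpha_{0,k}=\frac{\delta_0(k+2)^2}{14}+\frac{3L_0}2,\qquad
\alpha_{n,k}=\frac{3\delta_n(k+2)^2}{14}+L_n\quad(n\ge1).
\end{equation}
Slot $k\ge1$ begins with
\begin{equation}\label{eq:u}
u_{n,k}=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1},\qquad n=0,\ldots,N.
\end{equation}
Honest worker $n$ draws a stochastic gradient $\sg_{n,k}$ of $f_n$ at $u_{n,k}$, and the models become
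\begin{equation}\label{eq:w}
w_{0,k}=u_{0,k}-\frac{\nabla f_0(u_{0,k})}{\alpha_{0,k}},\qquad
w_{n,k}=w_{0,k}-\prox_{\lambda p_n/\alpha_{n,k}}\Bigl(w_{0,k}-u_{n,k}+\frac{\sg_{n,k}}{\alpha_{n,k}}\Bigr)
\end{equation}
with $\prox_p(x):=\arg\min_y\{p(y)+\|y-x\|^2/2\}$.
The worker then forms its penalty gradient and its residual,
\[
g_{n,k}:=\lambda\nabla p_n(w_{0,k}-w_{n,k}),\qquad z_{n,k}:=g_{n,k}-\gh_{n,k-1}.
\]
Every worker, honest or not, uploads a vector $c_{n,k}$.
With $\Pi_r$ the projection onto the ball $\{\|x\|\le r\}$, the server sets
\begin{equation}\label{eq:state}
\gh_{n,k}=\Pi_r(\gh_{n,k-1}+c_{n,k}),\qquad S_k:=\sum_{n=1}^Q\gh_{n,k}.
\end{equation}
Let $m_{0,k}:=\nabla f_0(u_{0,k})+S_k$ and $m_{n,k}:=\sg_{n,k}-g_{n,k}$ for $n\ge1$.
The slot ends with
\begin{equation}\label{eq:v}
v_{n,k}=v_{n,k-1}-\frac{\delta_n(v_{n,k-1}-u_{n,k})+m_{n,k}}{\delta_n+\alpha_{n,k}\beta_k},\qquad n=0,\ldots,N.
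\end{equation}

\subsection{Contractive Compressors}
We call the honest uploads contractive if, for some $\gamma_n\in(0,1]$,
\begin{equation}\label{eq:contraction}
\E\|c_{n,k}-z_{n,k}\|^2\le(1-\gamma_n)\,\E\|z_{n,k}\|^2,\qquad n=1,\ldots,N,\quad k\ge1.
\end{equation}
The compressors in~\cite{dong2026} satisfy this inequality conditionally on the history, which implies~\eqref{eq:contraction}.

\section{Convergence Analysis}\label{sec:convergence}
\subsection{Preliminary Results}
For an honest worker, let $\Delta_{n,k}:=\sg_{n,k}-\nabla f_n(u_{n,k})$ be the noise and $e_{n,k}:=\gh_{n,k}-g_{n,k}$ the tracking error.
Let $\mathcal F_k$ be the history just before the sampling in slot $k$.

\begin{assumption}[Noise]\label{as:noise}
For every honest worker and slot, $\E[\Delta_{n,k}\mid\mathcal F_k]=0$ and $\E[\|\Delta_{n,k}\|^2\mid\mathcal F_k]\le\sigma_n^2<\infty$.
\end{assumption}

Assumptions~\ref{as:loss}--\ref{as:noise} are in force from now on.
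The error at the server is $\Delta_{0,k}:=S_k-\sum_{n=1}^Ng_{n,k}$, and its honest part is $E_k:=\sum_{n=1}^Ne_{n,k}$.
All states and penalty gradients have norm at most $r$, so that
\begin{equation}\label{eq:bounds}
\|S_k\|\le Qr,\qquad\|\Delta_{0,k}\|\le(Q+N)r,\qquad\|\Delta_{0,k}-E_k\|\le Br.
\end{equation}

Let $w_k:=(w_{0,k},\ldots,w_{N,k})$ and $D_k:=\E F(w_k)-F(u^\ast)$.
We define the energy
\[
\Psi_k:=D_k+\frac{\beta_k^2}2\sum_{n=0}^Na_{n,k+1}\,\E\|v_{n,k}-u_n^\ast\|^2
\]
with $a_{0,k}:=\alpha_{0,k}+\delta_0/(2\beta_k)$ and $a_{n,k}:=\alpha_{n,k}$ for $n\ge1$.
Its initial value is the constant
\[
\Lambda_0:=\Psi_0=D_0+\Bigl(\frac{3\delta_0}8+\frac{\alpha_{0,1}}2\Bigr)\|v_{0,0}-u_0^\ast\|^2+\sum_{n=1}^N\frac{\alpha_{n,1}}2\|v_{n,0}-u_n^\ast\|^2
\]
of~\cite{dong2026}.
The errors enter through
\[
\varepsilon_k:=\frac1{(k+2)^2}\Bigl[4\eta_0+\frac{2k+11}{\delta_0}\,\E\|\Delta_{0,k}\|^2\Bigr],\qquad
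\eta_0:=\frac{7Q^2r^2}{2\delta_0}+\sum_{n=1}^N\frac{7\sigma_n^2}{12\delta_n}.
\]

\begin{lemma}[Energy inequality]\label{lem:energy}
For arbitrary uploads and every $k\ge1$,
\begin{equation}\label{eq:energy}
\Psi_k+\frac k8\,\E\|w_k-w_{k-1}\|_\delta^2\le\Bigl(\frac{k+1}{k+2}\Bigr)^2\Psi_{k-1}+\varepsilon_k.
\end{equation}
\end{lemma}

The second term on the left is what distinguishes Lemma~\ref{lem:energy} from the recursions in~\cite{dong2020frpg,dong2026}.
To use it, we regard a sequence $x=(x_k)$ of random vectors as a single vector in a weighted $L^2$ space, and put
\[
\|x\|_{(K)}^2:=\sum_{k=1}^K(4k+29)\,\E\|x_k\|^2,\qquad
h_K:=\sum_{k=1}^K\frac{4k+29}{(k+2)^2}.
\]
The weights are those of the compression error in~\cite{dong2026}.

\begin{lemma}[Tracking]\label{lem:tracking}
Let $\dot g_{n,1}:=0$ and $\dot g_{n,k}:=g_{n,k}-g_{n,k-1}$ for $k\ge2$.
Under~\eqref{eq:contraction}, every honest worker satisfies
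\begin{equation}\label{eq:tracking}
\|e_n\|_{(K)}\le\frac{2\sqrt{1-\gamma_n}}{\gamma_n}\Bigl(\|\dot g_n\|_{(K)}+3r\sqrt{h_K}\Bigr).
\end{equation}
\end{lemma}

\subsection{Main Results}
The theorem uses the constants
\begin{align*}
A&:=\Lambda_0+\eta_0+\frac{4(Q+N)^2r^2}{\delta_0},&
b_n&:=\lambda L_p\sqrt{\frac A{\delta_0}+\frac A{\delta_n}},\\
\widetilde\eta(\theta)&:=\eta_0+\frac{7(1+\theta)B^2r^2}{4\delta_0},&
\widetilde{\mathcal K}_n&:=\frac{4(1-\gamma_n)}{\gamma_n^2}(3r+5b_n)^2.
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:noise} hold.
For arbitrary uploads, every $\theta>0$, and every $K\ge1$, the iterates~\eqref{eq:steps}--\eqref{eq:v} satisfy
\begin{equation}\label{eq:main}
D_K\le\frac{4\Lambda_0+4K\widetilde\eta(\theta)}{(K+2)^2}
+(1+\theta)\frac{K^2+5K}{(K+2)^2}\,\frac{\lambda^2B^2G}{\delta_0}+C_K
\end{equation}
where
\[
C_K:=\frac{1+1/\theta}{2\delta_0(K+2)^2}\sum_{k=1}^K(4k+29)\,\E\|E_k\|^2.
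\]
If~\eqref{eq:contraction} holds as well, then, with $c_2:=\pi^2/6-5/4$,
\begin{equation}\label{eq:CK}
C_K\le\frac{(1+1/\theta)\bigl(\sum_{n=1}^N\widetilde{\mathcal K}_n^{1/2}\bigr)^2}{2\delta_0(K+2)^2}
\Bigl[4\ln\frac{K+2}2+21c_2\Bigr].
\end{equation}
\end{theorem}

For contractive uploads, letting $K\to\infty$ and then $\theta\downarrow0$ gives the floor $\limsup_KD_K\le\lambda^2B^2G/\delta_0$.
The statement in~\cite{dong2026} consists of the same two inequalities with constants $\eta(\theta)$ and $\mathcal K_n$, whose definitions are recalled in Appendix~\ref{app:corollaries}.

\begin{corollary}[The original theorem]\label{cor:original}
We have $\widetilde\eta(\theta)\le\eta(\theta)$ and $\widetilde{\mathcal K}_n\le\mathcal K_n$.
Hence, Theorem~\ref{thm:main} implies~\cite[Theorem~1]{dong2026} with its stated constants.
\end{corollary}

The constant $\mathcal K_n$ contains the factors $(L_0/\delta_0)^2$ and $(L_n/\delta_n)^2$, which come from the gradient moment bounds.
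In $\widetilde{\mathcal K}_n$, the smoothness of the losses enters only through $\Lambda_0$.
The same two lemmas also give a better rate when there is no attack.

\begin{corollary}[No Byzantine workers]\label{cor:honest}
If $B=0$ and~\eqref{eq:contraction} holds, then $C_K={\cal O}(1/K^2)$ for each fixed $\theta$.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}
We have derived the finite-time bound for projected penalty-gradient tracking by summing one energy inequality with two choices of weights.
Since~\eqref{eq:main} puts no condition on the uploads, it also covers the lazy uploads studied in~\cite{dong2026}.
Our argument bounds the drift and the tracking error only in sum, as the theorem requires.
It does not reprove the per-slot estimates of~\cite{dong2026}, one of which is used there for the separate purpose of counting lazy uploads.

\appendices
\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
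Fix $k$.
Inside a block $n\in\{0,\ldots,N\}$, we drop the indices $n$ and $k$, mark slot $k-1$ by a superscript minus, and write $x:=u_n^\ast$.
Put $s:=S_k$ for the server and $s:=0$ for a worker.
The updates~\eqref{eq:w} and~\eqref{eq:v} then take the same form in every block:
\begin{equation}\label{eq:m}
m=s+\alpha(u-w)=\delta(u-v)+\alpha\beta(v^--v).
\end{equation}
For a worker, the first equality is the optimality condition of the proximal step.

\subsection{One Identity for All Blocks}
By the definitions of the errors, $m-\Delta=\nabla f_n(u)+\nabla_nP(w_k)$ in every block.
The smoothness and strong convexity of $f_n$ at $u$, and the convexity of $P$ at $w_k$, give for any point $w'$
\[
F(w_k)-F(w')\le\sum_{n=0}^N\Bigl[\langle m-\Delta,w-w_n'\rangle+\frac L2\|u-w\|^2-\frac\delta2\|u-w_n'\|^2\Bigr].
\]
Averaging the choices $w'=w_{k-1}$ and $w'=u^\ast$ with weights $1-\beta$ and $\beta$ yields
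\begin{equation}\label{eq:average}
F(w_k)-F(u^\ast)\le(1-\beta)[F(w_{k-1})-F(u^\ast)]+\sum_{n=0}^NT_n
\end{equation}
where, with $q:=w-(1-\beta)w^--\beta x$,
\[
T_n:=\langle m-\Delta,q\rangle+\frac L2\|u-w\|^2-\frac{\beta\delta}2\|u-x\|^2-\frac{(1-\beta)\delta}2\|u-w^-\|^2.
\]

Let $y:=(1-\beta)w^-+\beta v$.
Then $q=\beta(v-x)+(w-y)$.
We pair these two parts with the two forms of $m$ in~\eqref{eq:m}, and expand by $2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2$:
\begin{align*}
\beta\langle m,v-x\rangle
&=\frac{\beta\delta}2\bigl(\|u-x\|^2-\|u-v\|^2-\|v-x\|^2\bigr)\\
&\quad+\frac{\alpha\beta^2}2\bigl(\|v^--x\|^2-\|v^--v\|^2-\|v-x\|^2\bigr),\\
\langle m,w-y\rangle
&=\langle s,w-y\rangle+\frac\alpha2\bigl(\|u-y\|^2-\|u-w\|^2-\|w-y\|^2\bigr).
\end{align*}
By~\eqref{eq:u}, $u-y=\beta(v^--v)$, so the terms in $\|u-y\|^2$ and $\|v^--v\|^2$ cancel.
Writing $q=\beta(v^--x)-(u-w)$ in the product with $\Delta$, we arrive at the identity
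\begin{equation}\label{eq:identity}
\begin{split}
T_n={}&\frac{\beta^2}2\Bigl[\alpha\|v^--x\|^2-\Bigl(\alpha+\frac\delta\beta\Bigr)\|v-x\|^2\Bigr]-R+\beta\langle\Delta,x-v^-\rangle\\
&+\Bigl\{\langle s,w-y\rangle-\frac\alpha4\|w-y\|^2\Bigr\}
+\Bigl\{\langle\Delta,u-w\rangle-\frac{\alpha-L}2\|u-w\|^2\Bigr\}
\end{split}
\end{equation}
in which
\[
R:=\frac{\beta\delta}2\|v-u\|^2+\frac{(1-\beta)\delta}2\|u-w^-\|^2+\frac\alpha4\|w-y\|^2.
\]

The three squares in $R$ control the movement, because
\[
w-w^-=\beta(v-u)+\beta(u-w^-)+(w-y).
\]
Indeed, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:R}
\|w-w^-\|^2\le\Bigl(\frac{2\beta}\delta+\frac{2\beta^2}{(1-\beta)\delta}+\frac4\alpha\Bigr)R
=\Bigl(\frac4{k\delta}+\frac4\alpha\Bigr)R\le\frac{8R}{k\delta}
\end{equation}
since~\eqref{eq:steps} and $L\ge\delta$ imply $\alpha/\delta\ge(k+2)^2/14+3/2=k+(k-5)^2/14$ in every block.

\subsection{The Error Terms}
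By completing the squares, the two braces in~\eqref{eq:identity} add up to at most $\|s\|^2/\alpha+\|\Delta\|^2/(2(\alpha-L))$.
In view of~\eqref{eq:steps} and~\eqref{eq:bounds}, the expectation of this quantity is at most
\[
\frac{14Q^2r^2+7\,\E\|\Delta_{0,k}\|^2}{\delta_0(k+2)^2}\quad(n=0),\qquad
\frac{7\sigma_n^2}{3\delta_n(k+2)^2}\quad(n\ge1).
\]
We may assume $\Psi_{k-1}<\infty$, as~\eqref{eq:energy} is trivial otherwise.
For a worker, $v^-$ is then square integrable and $\mathcal F_k$-measurable, so $\beta\langle\Delta,x-v^-\rangle$ has mean zero.
For the server, Young's inequality gives
\[
\beta\langle\Delta,x-v^-\rangle\le\frac{\beta\delta_0}4\|v^--x\|^2+\frac{2k+4}{\delta_0(k+2)^2}\|\Delta_{0,k}\|^2
\]
and the first term raises the weight $\alpha$ of $\|v^--x\|^2$ in~\eqref{eq:identity} to $a_{0,k}$.
The remaining error terms sum to $\varepsilon_k$.

Finally, $\alpha_{n,k}+\delta_n/\beta_k\ge a_{n,k+1}$, the difference being $3\delta_0(k-1)/28$ for $n=0$ and $\delta_n(k-1)/14$ for $n\ge1$.
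Taking expectations in~\eqref{eq:average} and using~\eqref{eq:R}, we obtain
\[
\Psi_k+\frac k8\,\E\|w_k-w_{k-1}\|_\delta^2
\le(1-\beta_k)D_{k-1}+\frac{\beta_k^2}2\sum_{n=0}^Na_{n,k}\,\E\|v_{n,k-1}-u_n^\ast\|^2+\varepsilon_k.
\]
This proves~\eqref{eq:energy}, because $D_{k-1}\ge0$ and $1-\beta_k\le(k+1)^2/(k+2)^2=\beta_k^2/\beta_{k-1}^2$.

\section{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}
We drop the index $n$.
The projection in~\eqref{eq:state} is nonexpansive and fixes $g_k$, so $\|e_k\|\le\|c_k-z_k\|$.
Thus,~\eqref{eq:contraction} gives
\begin{equation}\label{eq:ez}
\|e\|_{(K)}\le\sqrt{1-\gamma}\,\|z\|_{(K)}\le(1-\gamma/2)\|z\|_{(K)}.
\end{equation}
Put $e_0:=0$, $\psi_1:=z_1$, and $\psi_k:=z_k/(k+2)$ for $k\ge2$.
Since $z_k=\dot g_k-e_{k-1}$ for $k\ge2$, we have
\[
z_k=\frac{k+1}{k+2}\,\dot g_k-\frac{k+1}{k+2}\,e_{k-1}+\psi_k,\qquad k\ge1.
\]
As $(4k+29)/(k+2)^2$ decreases in $k$, we have $(4k+29)(\frac{k+1}{k+2})^2\le4(k-1)+29$.
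The middle sequence therefore has norm at most $\|e\|_{(K)}$, and the triangle inequality gives $\|z\|_{(K)}\le\|\dot g\|_{(K)}+\|e\|_{(K)}+\|\psi\|_{(K)}$.
All these sequences are bounded, so we may insert~\eqref{eq:ez} and rearrange:
\begin{equation}\label{eq:z}
\|z\|_{(K)}\le\frac2\gamma\bigl(\|\dot g\|_{(K)}+\|\psi\|_{(K)}\bigr).
\end{equation}
From $\|z_1\|\le r$ and $\|z_k\|\le2r$, we get $\|\psi_k\|\le3r/(k+2)$ for all $k$, and hence $\|\psi\|_{(K)}\le3r\sqrt{h_K}$.
Now~\eqref{eq:ez} and~\eqref{eq:z} give~\eqref{eq:tracking}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\subsection{Summation With Quadratic Weights}
Multiply~\eqref{eq:energy} by $(k+2)^2$, drop the movement, and sum over $k\le K$.
Since $D_K\le\Psi_K$,
\[
(K+2)^2D_K\le4\Lambda_0+4K\eta_0+\frac1{\delta_0}\sum_{k=1}^K(2k+11)\,\E\|\Delta_{0,k}\|^2.
\]
By~\eqref{eq:bounds}, $\|\Delta_{0,k}\|^2\le(1+\theta)B^2r^2+(1+1/\theta)\|E_k\|^2$.
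Inequality~\eqref{eq:main} follows from $\sum_{k=1}^K(2k+11)=(K^2+5K)+7K$ and $2k+11\le(4k+29)/2$.

\subsection{Summation With Unit Weights}
Now sum~\eqref{eq:energy} as it stands.
The energies are finite by~\eqref{eq:energy} and nonnegative, and the factor in front of $\Psi_{k-1}$ is $4/9$ for $k=1$ and below one afterwards.
Hence,
\begin{equation}\label{eq:movement}
M_K:=\sum_{k=1}^Kk\,\E\|w_k-w_{k-1}\|_\delta^2\le\frac{32}9\Lambda_0+8\sum_{k=1}^K\varepsilon_k\le Ah_K.
\end{equation}
The last step uses $h_K\ge33/9$ and the bound $8(k+2)^2\varepsilon_k\le(4k+29)(A-\Lambda_0)$, which follows from $\|\Delta_{0,k}\|\le(Q+N)r$.

By Assumption~\ref{as:penalty}, $\|\dot g_{n,k}\|\le\lambda L_p(\|w_{0,k}-w_{0,k-1}\|+\|w_{n,k}-w_{n,k-1}\|)$.
Since $\dot g_{n,1}=0$ and $4k+29\le25k$ for $k\ge2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gdot}
\|\dot g_n\|_{(K)}^2\le25\lambda^2L_p^2\Bigl(\frac1{\delta_0}+\frac1{\delta_n}\Bigr)M_K\le25b_n^2h_K.
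\end{equation}
Lemma~\ref{lem:tracking} now yields
\begin{equation}\label{eq:E}
\|E\|_{(K)}\le\sum_{n=1}^N\|e_n\|_{(K)}\le\sqrt{h_K}\sum_{n=1}^N\widetilde{\mathcal K}_n^{1/2}.
\end{equation}
This proves~\eqref{eq:CK}, because $h_K=\sum_{j=3}^{K+2}(4/j+21/j^2)\le4\ln\frac{K+2}2+21c_2$.

\section{Proofs of Corollaries~\ref{cor:original} and~\ref{cor:honest}}\label{app:corollaries}
\subsection{Proof of Corollary~\ref{cor:original}}
The constants of~\cite{dong2026}, which we need only for this comparison, are defined by
\begin{align*}
\eta(\theta)&=\Bigl[7Q^2+\frac{21}8(1+\theta)(Q+B)^2\Bigr]\frac{r^2}{\delta_0}+\sum_{n=1}^N\frac{7\sigma_n^2}{12\delta_n},\\
\mathcal K_n&=4(1-\gamma_n)\max\Bigl\{r^2\bigl(\lceil8/\gamma_n\rceil+2\bigr)^2,\ \frac{(2-\gamma_n)\chi_n}{\gamma_n^2}\Bigr\},\\
\chi_n&=2\lambda^2L_p^2\Bigl[32(V_0+V_n)+\frac{392\Gamma_0}{9\delta_0^2}+\frac{392\Gamma_n}{81\delta_n^2}\Bigr].
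\end{align*}
Here $\Gamma_0=2N^2r^2+2L_0^2V_0$ and $\Gamma_n=9r^2+6L_n^2V_n+3\sigma_n^2$ for $n\ge1$.
Each $V_n$ is the maximum of two numbers, one of which is $2\bar D/\delta_n$ with
\[
2\bar D=2\Lambda_0+\Bigl[7Q^2+\frac{21}8(2Q+N)^2+\frac{25}{12}(Q+N)^2\Bigr]\frac{r^2}{\delta_0}+\sum_{n=1}^N\frac{7\sigma_n^2}{12\delta_n}.
\]
Comparing term by term gives $\widetilde\eta(\theta)\le\eta(\theta)$ and, as $21/8+25/12>4$, also $A\le2\bar D$.
Therefore $V_n\ge A/\delta_n$ and $\chi_n\ge64b_n^2$, so that
\[
\mathcal K_n\ge\frac{4(1-\gamma_n)}{\gamma_n^2}\bigl(8\max\{r,b_n\}\bigr)^2\ge\widetilde{\mathcal K}_n.
\]

\subsection{Proof of Corollary~\ref{cor:honest}}
By~\eqref{eq:z},~\eqref{eq:gdot}, and~\eqref{eq:E} with horizon $k$, both $\|z_n\|_{(k)}^2$ and $\|E\|_{(k)}^2$ are ${\cal O}(\ln(k+2))$.
The same is then true of their last terms, $(4k+29)\E\|z_{n,k}\|^2$ and $(4k+29)\E\|E_k\|^2$.
Since $\sum_k\ln(k+2)/(k+2)^2$ converges, the norm $\|\psi\|_{(K)}$ in~\eqref{eq:z} is bounded in $K$ for every honest worker.
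For $B=0$, we have $\Delta_{0,k}=E_k$, so $\sum_k\varepsilon_k$ converges as well.
The first inequalities in~\eqref{eq:movement} and~\eqref{eq:gdot} then show that $\|\dot g_n\|_{(K)}$ is bounded.
By~\eqref{eq:ez} and~\eqref{eq:z}, so is $\|E\|_{(K)}$, which gives $C_K={\cal O}(1/K^2)$.

\end{document}
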